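# Sharp Limits on Overtaking Performance and Delay Margin of LTI Controllers with Unknown Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear time-invariant (LTI) system with an unknown constant disturbance, Li, Wang, Liu, Cao and Yang approach the overtaking optimal performance with a gap of order $1/k$, where $k$ is the control gain. We determine how far this can be improved when the loop must keep a delay margin $\tau$, common to all inputs. We consider all finite-dimensional LTI controllers that measure the state. The system starts at rest, its disturbance directions include its input directions, and the gap is evaluated without delay. The answer depends on the smallest real part $\sigma$ of an eigenvalue of the LQR sensitivity at zero frequency. If $\sigma<1/2$, the least gap has order $\tau$ as $\tau\to0$, and the known design has the optimal order. If $\sigma>1/2$, an explicit controller makes the gap arbitrarily small at a fixed positive margin. If $\sigma=1/2$, the least gap is $o(\tau)$. For a single input, we find the exact asymptotic constant when $\sigma<1/2$, and the exact order $\tau^5$ with its constant when $\sigma=1/2$. The results are applied to scalar systems and a four-bus power system.

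## I. Introduction

After a disturbance, a physical system should reach its most economical steady state and incur little cost on the way. Feedback-based optimization addresses the first task [2], [3]. Since the accumulated cost is usually unbounded, the second is naturally expressed by *overtaking optimality* [4]. Li et al. [1] combine the two. Their controller does not know the disturbance, and its cost exceeds the overtaking optimum by an amount inversely proportional to its gain. Any gap can therefore be achieved in the nominal model. Real actuators have delays, however, so it matters whether a small gap forces a small delay margin.

Limits on performance and limits on the delay margin have mostly been studied separately. The least integral square tracking cost is computed in [5], and with a penalty on control energy in [6], without a margin constraint. The largest delay margin under LTI control is bounded in [7]–[9], without a transient cost. Reference [9] characterizes the margin by frequency-dependent forbidden rays, a description that we also use. Robustness to arbitrarily small delays is governed by the spectral radius of the high-frequency loop gain [10], and this mechanism underlies our threshold. Designs that improve the delay margin while retaining regulation are given in [11], [12]. In [13], the margin is kept away from zero as an adaptation gain grows.

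These results do not give the least transient cost at a prescribed delay margin. The constraint is nonconvex, and a controller of high order may have arbitrarily many gain crossovers. To our knowledge, the sharp tradeoff was unknown even for the step response of a scalar loop. Our main contributions, for finite-dimensional LTI controllers under Assumptions 1 and 2 below, are as follows.

- For $\sigma<1/2$, every controller with margin at least $\tau$ has a gap of at least a constant times $\tau$, for small $\tau$. The controller of [1], when stable, attains this order.
- For $\sigma>1/2$, a controller with one state per input has a gap of order $1/k$ and a margin bounded below independently of $k$. In one example its margin is infinite, while that of [1] tends to zero.
- For a single input and $\sigma\le1/2$, the least gap is determined up to a factor $1+o(1)$ as $\tau\to0$. The key step is an inequality that compares any number of crossovers with a single one.

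Section II formulates the problem, and Section III expresses the gap and the margin in the frequency domain. Section IV establishes the threshold. Section V gives the exact results for a single input. Section VI presents examples, and Section VII concludes.

## II. Problem Formulation

### A. Notations

The set of real rational, proper, stable transfer matrices is $RH_\infty$. For a strictly proper $Y\in RH_\infty$, let $\|Y\|_2^2=\frac1\pi\int_0^\infty\|Y(j\omega)\|_F^2d\omega$. We set $\|Y\|_2=\infty$ if $Y$ has a pole at $0$. For $R\succ0$, let $\|v\|_R^2=v^TRv$ for vectors and $\|Y\|_R=\|R^{1/2}YR^{-1/2}\|$ for square matrices. The pseudoinverse of $C$ is $C^\dagger$, the Lebesgue measure of a set $Z$ is $|Z|$, and $a_+=\max(a,0)$. We write $h_k(s)=k/(s+k)$.

### B. Preliminaries

*1) Riccati equation.* Let $Q\succeq0$ and $R\succ0$, with $(A,B)$ stabilizable and $(A,Q)$ detectable. Let $P$ be the stabilizing solution of $PA+A^TP-PBR^{-1}B^TP+Q=0$. Define
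$$K=R^{-1}B^TP,\qquad M=A-BK,\qquad \Sigma(s)=I-K(sI-M)^{-1}B .$$
Kalman's return difference inequality states that the LQR sensitivity $\Sigma$ satisfies $\|\Sigma(j\omega)\|_R\le1$ [14].

*2) Delay equations.* A linear retarded equation is exponentially stable if and only if it has no characteristic root with $\operatorname{Re}s\ge0$. As the delay increases from zero, stability can be lost only through an imaginary root [15].

*3) Real and imaginary parts.* Every bounded, even, real rational function of $\omega$ equals $\operatorname{Re}Y(j\omega)$ for a scalar $Y\in RH_\infty$. Bode's formula [16] gives
$$\operatorname{Im}Y(j\omega_0)=\frac{2\omega_0}{\pi}\int_0^\infty\frac{\operatorname{Re}Y(j\omega)-\operatorname{Re}Y(j\omega_0)}{\omega^2-\omega_0^2}\,d\omega .\tag{1}$$
The real and imaginary parts of a strictly proper stable function have equal $L_2$ norms. Hence, if $Y(0)=0$,
$$\|Y/s\|_2^2=\frac2\pi\int_0^\infty\big(\operatorname{Re}Y(j\omega)\big)^2\frac{d\omega}{\omega^2}.\tag{2}$$

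### C. Problem description

Consider
$$\dot x=Ax+Bu+Cd,\qquad x(0)=0,\qquad J_T(u)=\frac12\int_0^T(x^TQx+u^TRu)\,dt,$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $d$ is an unknown constant vector.

**Assumption 1.** $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, and $(A,Q)$ is detectable.

**Assumption 2.** $B\ne0$ and $\operatorname{range}(B)\subseteq\operatorname{range}(C)$.

Assumption 2 says that input offsets are among the disturbances. It holds when $C=I$, and in the power system of [1], where $C=-B$.

The optimal steady state $(\bar x,\bar u)$ and its multiplier $\bar\lambda$ are determined by
$$Q\bar x+A^T\bar\lambda=0,\qquad R\bar u+B^T\bar\lambda=0,\qquad A\bar x+B\bar u+Cd=0.\tag{3}$$
By [1, Theorem 1], $u^*=\bar u-K(x^*-\bar x)$ is overtaking optimal, where $x^*$ is its state trajectory. This controller requires $d$.

**Definition 1.** A controller $\dot\xi=A_c\xi+B_cx$, $u=C_c\xi+D_cx$, $\xi(0)=0$, of any finite order, is *admissible* if the closed-loop matrix is Hurwitz. Its *delay margin* $\tau_{\rm m}$ is the supremum of all $\tau$ such that the loop remains exponentially stable when the plant receives $u(t-\theta)$, for each $\theta\in[0,\tau)$.

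The Appendix of [1] shows that
$$J_T(u)-J_T(u^*)=\frac12\int_0^T\|u-\bar u+K(x-\bar x)\|_R^2dt+V(x^*(T))-V(x(T)),$$
where $V(x)=\frac12(x-\bar x)^TP(x-\bar x)+\bar\lambda^T(x-\bar x)$. Under an admissible controller $x$ is bounded, and it tends to $\bar x$ if the integral converges. Thus
$$g(d):=\lim_{T\to\infty}\big(J_T(u)-J_T(u^*)\big)=\frac12\int_0^\infty\|u-\bar u+K(x-\bar x)\|_R^2dt.\tag{4}$$
This is finite exactly when the optimal steady state is reached.

**Definition 2.** The *gap* of an admissible controller is $\Gamma=\sup_{\|d\|=1}g(d)$. The infimum of $\Gamma$ over admissible controllers with $\tau_{\rm m}\ge\tau$ is denoted by $\Gamma^*(\tau)$.

We address two problems.

- **P1:** Decide whether $\Gamma^*(\tau)=0$ for some $\tau>0$.
- **P2:** If not, determine $\Gamma^*(\tau)$ as $\tau\to0$.

## III. Performance Gap and Delay Margin

Define
$$F=R^{-1}B^TM^{-T}P,\qquad W=I+FB=R^{-1}\Sigma(0)^TR,$$
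$$E=C^\dagger B,\qquad\kappa=\frac1{2\operatorname{tr}(ER^{-1}E^T)},$$
and let $\sigma$ be the smallest real part of an eigenvalue of $W$. For a given controller, replace $Cd$ by an arbitrary signal $w$. Let $H$ be the closed-loop transfer matrix from $w$ to $v=u+Kx$, and put
$$X=I+HB,\qquad S=\Sigma X .$$
The following lemma is a form of the Youla parameterization.

**Lemma 1.** *Suppose Assumption 1 holds. The matrices $H$ of admissible controllers are exactly the strictly proper $m\times n$ matrices in $RH_\infty$, and*
$$g(d)=\tfrac12\|R^{1/2}(H-F)Cd/s\|_2^2.\tag{5}$$
*The loop with delay $\theta$ is stable if and only if $\Delta=S+e^{-s\theta}(I-S)$ is invertible for all $\operatorname{Re}s\ge0$.*

*Proof.* An admissible controller gives a strictly proper stable $H$. Conversely, let $H=C_h(sI-A_h)^{-1}B_h$ with $A_h$ Hurwitz, and take
$$\zeta=\xi+B_hx,\qquad u=-Kx+C_h\zeta,\qquad\dot\xi=A_h\zeta-B_h(Ax+Bu).$$
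Then $\dot\zeta=A_h\zeta+B_hw$ and $\dot x=Mx+BC_h\zeta+w$, as required.

The Riccati equation and (3) give $M^T(\bar\lambda-P\bar x)=P(A\bar x+B\bar u)=-PCd$. Hence $\bar u+K\bar x=-R^{-1}B^T(\bar\lambda-P\bar x)=FCd$, and (5) follows from (4) by Parseval's identity.

If $w=Be$, then $u=v-K(sI-M)^{-1}B(v+e)=(S-I)e$. The delay corresponds to $e=(e^{-s\theta}-1)u$. The characteristic function is therefore the Hurwitz polynomial of the undelayed loop times $\det[I-(e^{-s\theta}-1)(S-I)]=\det\Delta$. ∎

Under Assumption 2 we have $CE=B$. Summing (5) over the columns of $ER^{-1/2}$ gives
$$\Gamma\ge\kappa\,\|R^{1/2}(X-W)R^{-1/2}/s\|_2^2.\tag{6}$$

Next we state the classical crossover test in the form used in [9].

**Lemma 2.** *Consider an admissible controller and $\tau>0$.*

1. *If $\tau_{\rm m}\ge\tau$, all eigenvalues of $S(j\omega)$ have real part greater than $1/2$ for $\omega\ge2\pi/\tau$.*
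2. *If $m=1$, then $\tau_{\rm m}\ge\tau$ if and only if, for every $\omega>0$,*
$$\operatorname{Re}S(j\omega)=\tfrac12\ \Longrightarrow\ \omega\tau<2\pi\ \text{ and }\ 2\operatorname{Im}S(j\omega)\le\cot\frac{\omega\tau}2 .\tag{7}$$

*Proof.* We have $\Delta(j\omega)=I$ if $\omega\theta\in2\pi\mathbb Z$. Otherwise, $\Delta(j\omega)$ is singular exactly when $S(j\omega)$ has the eigenvalue
$$\frac1{1-e^{j\omega\theta}}=\frac12+\frac j2\cot\frac{\omega\theta}2 .$$
As $\theta$ ranges over $(0,\tau)$, the cotangent covers $\mathbb R$ if $\omega\tau\ge2\pi$, and $(\cot(\omega\tau/2),\infty)$ otherwise. This proves the second assertion. The first follows from continuity of eigenvalues and $S(\infty)=I$. ∎

**Lemma 3.** *Let $H_1\in RH_\infty$ be strictly proper with $H_1(0)C=FC$. There are constants $\Gamma_1<\infty$ and $b>0$ such that, for $k\ge1$, an admissible controller with $H(s)=H_1(s/k)$ has $\Gamma=\Gamma_1/k$ and $\tau_{\rm m}\ge b/k$.*

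*Proof.* The gap follows by rescaling (5). On $\operatorname{Re}s\ge0$, the matrix $s(S-I)=s(\Sigma-I)+\Sigma\,sHB$ has norm at most $k/b$ for some $b>0$. Since $|e^{-s\theta}-1|\le\theta|s|$ there, $\|\Delta-I\|<1$ for $\theta<b/k$. ∎

The controller of [1] is
$$\dot y=-kK^y(Qy+A^T\lambda),\qquad\dot\lambda=kK^\lambda(Ay-BR^{-1}B^T\lambda+w),$$
$$u=-K(x-y)-R^{-1}B^T\lambda.\tag{8}$$
It is implemented in the coordinates $(y,\lambda-kK^\lambda x)$, in which $w$ cancels. We fix $K^y,K^\lambda\succ0$ and, as in [1], assume that the $(y,\lambda)$ dynamics is stable. Then (8) reaches the optimal steady state [1, Theorem 2] and has the form in Lemma 3.

## IV. Threshold for Near-optimal Control

In this section, we first prove a lower bound for $\sigma<1/2$ and then design a controller for $\sigma\ge1/2$.

### A. Lower bound

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\sigma<1/2$. There are $c_1,c_2>0$ such that, for all sufficiently small $\tau$,*
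$$c_1\tau\le\Gamma^*(\tau)\le c_2\tau .$$

*Proof.* The complex matrices whose eigenvalues all have real part at least $1/2$ form a closed set that does not contain $W$. Let $\delta>0$ be its distance from $W$ in $\|\cdot\|_R$. Take $\tau$ so small that $\|(\Sigma(j\omega)-I)W\|_R\le\delta/2$ for $\omega\ge2\pi/\tau$. If $\tau_{\rm m}\ge\tau$, Kalman's inequality and Lemma 2 give, at these frequencies,
$$\|X-W\|_R\ge\|S-\Sigma W\|_R\ge\delta/2 .$$
By (6), $\Gamma\ge\kappa\delta^2\tau/(8\pi^2)$. For the upper bound, use Lemma 3 with $H_1=h_1F$ and $k=b/\tau$. ∎

Theorem 1 and Lemma 3 show that, for $\sigma<1/2$, the margin of (8) has exact order $1/k$. For large $k$, no admissible controller with the same margin can reduce its gap by more than a constant factor.

### B. Near-optimal controller design

If $\sigma\ge1/2$, then $W$ is invertible. Consider the following controller of order $m$:
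$$u=-Kx+v,\qquad v=\xi+kW^{-1}Fx,\qquad\dot\xi=-k(v+W^{-1}FMx).\tag{9}$$

**Theorem 2.** *Suppose Assumption 1 holds and $\sigma\ge1/2$. Controller (9) is admissible for every $k>0$, and its gap is $\Gamma_1/k$ for a constant $\Gamma_1<\infty$.*

1. *If $\sigma>1/2$, there is $\tau_0>0$ such that $\tau_{\rm m}\ge\tau_0$ for all $k$. Hence $\Gamma^*(\tau)=0$ for $\tau\le\tau_0$.*
2. *If $\sigma=1/2$, then $k\tau_{\rm m}\to\infty$ as $k\to\infty$, and $\Gamma^*(\tau)=o(\tau)$ as $\tau\to0$.*

*Proof.* Since $\dot x=Mx+Bv+w$ and $FB=W-I$, we have $\dot v=-kW^{-1}(v-Fw)$. The loop is therefore stable, $H=(I+sW/k)^{-1}F$, and the gap follows from (5).

Put $L_0=W^{-1}-I$, so that $X=(I+h_kL_0)^{-1}$. The map $\zeta\mapsto1/\zeta-1$ sends $\operatorname{Re}\zeta>1/2$ into the open unit disk and $\operatorname{Re}\zeta=1/2$ into the unit circle. Thus $L_0$ has spectral radius less than $1$ in the first case and equal to $1$ in the second.

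Because $X$ is a fixed stable function of $s/k$, there is $b>0$, independent of $k$, with $\|S-I\|\le b$ on $\operatorname{Re}s\ge0$. Hence $\Delta$ is invertible there whenever $b\theta|s|<1$. For large $|s|$, we use the identity
$$\Delta X^{-1}=I+zh_kL_0+(1-z)(\Sigma-I),\qquad z=e^{-s\theta}.\tag{10}$$

In the first case, $(I+\zeta L_0)^{-1}$ is bounded on $|\zeta|\le1$. Since $\Sigma(\infty)=I$, (10) is invertible for $|s|\ge\Omega$, with $\Omega$ independent of $k$ and $\theta$. Take $\tau_0=1/(b\Omega)$.

In the second case, fix $\varepsilon>0$. For $|s|\ge\varepsilon k$ we have $|zh_k|\le(1+\varepsilon^2)^{-1/2}<1$. So (10) is invertible there for all $\theta$ once $k$ is large, which gives $\tau_{\rm m}\ge1/(b\varepsilon k)$. Taking $k=1/(b\varepsilon\tau)$ yields $\Gamma^*(\tau)\le\Gamma_1b\varepsilon\tau$ for small $\tau$. ∎

**Remark 1.** The threshold is easy to test. We have $\det\Sigma(0)=\det A/\det M$, so $\sigma\le0$ if $A$ is singular. Otherwise, $\Sigma(0)^{-1}=I-KA^{-1}B$. Then $\sigma$ is above, equal to, or below $1/2$ according as the spectral radius of $KA^{-1}B$ is below, equal to, or above $1$.

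## V. Exact Transient Performance Analysis

In this section $m=1$, so $\sigma=W=\Sigma(0)$ and $\kappa=R/(2\|E\|^2)$. We reduce the problem to a scalar one, prove an extremal inequality, and then give the optimal performance.

### A. Performance index

**Lemma 4.** *Suppose Assumptions 1 and 2 hold and $m=1$. Then*
$$\Gamma^*(\tau)=\kappa\inf\|(X-\sigma)/s\|_2^2,$$
*where the infimum is over $X\in RH_\infty$ with $X(0)=\sigma$ and $X(\infty)=1$ such that $S=\Sigma X$ satisfies (7).*

*Proof.* The inequality $\ge$ follows from (6) and Lemma 2. Conversely, let $\ell=E^TC^\dagger/\|E\|^2$, so that $\ell B=1$ and $\|\ell C\|\le1/\|E\|$. Given $X$, take
$$H=(X-1)\ell+h_kF(I-B\ell).$$
Then $1+HB=X$ and $H-F=(X-\sigma)\ell+(h_k-1)F(I-B\ell)$. Since $\|(h_k-1)/s\|_2\to0$ as $k\to\infty$, (5) gives the reverse inequality. ∎

For $0<\eta<1$, let $p_\eta(\omega)=(1-\omega^2/\eta^2)/(1-\omega^2)$ on $[0,\eta]$, and $p_\eta(\omega)=0$ for $\omega>\eta$. Elementary integration gives
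$$I_1(\eta):=\int_0^\infty\frac{p_\eta\,d\omega}{1-\omega^2}=\frac{(1+\eta^2)\operatorname{artanh}\eta-\eta}{2\eta^2},$$
$$I_2(\eta):=\int_0^\infty\frac{(1-p_\eta)^2}{\omega^2}d\omega=\frac{\eta(1+\eta^2)-(1-\eta^2)^2\operatorname{artanh}\eta}{2\eta^4}.$$
For $a>0$, define
$$\vartheta_a(\eta)=2\arctan\frac{\pi}{4aI_1(\eta)},\qquad c(a)=\inf_{0<\eta<1}\frac{2a^2I_2(\eta)}{\pi\,\vartheta_a(\eta)}.\tag{11}$$
Since $I_1$ takes every positive value, $\vartheta_a$ takes every value in $(0,\pi)$. Since $I_2>1$, we have $c(a)\ge2a^2/\pi^2$. Concavity of $\arctan$ also gives
$$c((1-\varepsilon)a)\ge(1-\varepsilon)^3c(a),\qquad0<\varepsilon<1.\tag{12}$$

### B. An extremal inequality

From now on, $t=1/\omega$ denotes inverse frequency. For $\tau/(2\pi)<t_1<z_1<t_2<\dots<z_{N-1}<t_N$, define
$$\rho(t)=\frac{\prod_{i<N}(t^2-z_i^2)}{\prod_{i\le N}(t^2-t_i^2)}=\sum_{i=1}^N\frac{\gamma_i}{t^2-t_i^2},\qquad G_\tau(t)=\frac\pi{4t}\cot\frac\tau{2t}.\tag{13}$$
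Interlacing gives $\gamma_i>0$, and the behavior at infinity gives $\sum\gamma_i=1$.

The next lemma is the main step. Its level-set computation is in the spirit of Boole's identity for sums of simple fractions [17].

**Lemma 5.** *Let $\phi$ be measurable on $(0,\infty)$, with $\phi\rho\ge0$ almost everywhere and*
$$0<\int_0^\infty\phi\rho\,dt\le\sum_i\gamma_iG_\tau(t_i).$$
*Then $|\{t>0:\rho(t)<0\}|\ge\tau/\pi$, and for every $a>0$,*
$$\frac2\pi\int_0^\infty(a-\phi)_+^2\,dt\ge c(a)\,\tau .$$

*Proof.* Define $t_*>0$ by $t_*^{-2}=\sum\gamma_it_i^{-2}$. For $t>\tau/(2\pi)$, $G_\tau(t)$ is a concave function of $t^{-2}$, because all nonconstant Taylor coefficients of $\zeta\cot\zeta$ in $\zeta^2$ are negative. For $r>0$, the function $1/(r^2+t^2)$ is also concave in $t^{-2}$. Jensen's inequality gives
$$0<\int_0^\infty\phi\rho\,dt\le G_\tau(t_*),\qquad\sum_i\frac{\gamma_i}{r^2+t_i^2}\le\frac1{r^2+t_*^2}.\tag{14}$$
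In particular, $\tau/t_*<\pi$.

We first show that
$$|\{t>0:1/\rho(t)<\mu\}|\ge\sqrt{t_*^2+\mu}\qquad(\mu\ge0).\tag{15}$$
Write $\rho(t)=\hat\rho(t^2)$. The points $z_i^2$ divide $\mathbb R$ into $N$ intervals. On the $i$th interval, $1/\hat\rho$ increases from $-\infty$ to $\infty$ and vanishes at $t_i^2$. So it equals $\mu$ at one point $b_i^2$, with $b_i\ge t_i$, and
$$\frac1{\hat\rho(\zeta)}-\mu=\frac{\prod(\zeta-b_i^2)}{\prod(\zeta-z_i^2)} .$$
The set in (15) consists of $(0,b_1)$ and the intervals $(z_i,b_{i+1})$. By $\int_0^\infty\log(1+b^2/r^2)\,dr=\pi b$ and (14), its measure is
$$\sum b_i-\sum z_i=\frac1\pi\int_0^\infty\log\frac{\mu-1/\hat\rho(-r^2)}{r^2}\,dr\ge\frac1\pi\int_0^\infty\log\frac{\mu+r^2+t_*^2}{r^2}\,dr .$$
The last expression equals $\sqrt{t_*^2+\mu}$. This proves (15), and $\mu=0$ gives the first assertion.

Now choose $\eta$ with $\vartheta_a(\eta)=\tau/t_*$, and put $\beta=at_*^2(\eta^{-2}-1)$. Let $f(\mu)=(a-\beta/\mu)_+$ for $\mu>0$, and $f(\mu)=0$ otherwise. For $\mu\ne0$,
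$$\min_{\varphi:\ \varphi\mu\ge0}\Big\{(a-\varphi)_+^2+\frac{2\beta\varphi}\mu\Big\}=a^2-f(\mu)^2=:\Psi(\mu),$$
and the minimum is attained at $\varphi=f(\mu)$. The function $\Psi$ is nonincreasing, constant for $\mu\le0$, and zero at $+\infty$. Integrating (15) against $-\Psi'(\mu)\,d\mu$ therefore gives the second inequality in
$$\int_0^\infty(a-\phi)_+^2dt+2\beta\int_0^\infty\phi\rho\,dt\ge\int_0^\infty\Psi(1/\rho)\,dt\ge\int_0^\infty\Psi(t^2-t_*^2)\,dt.\tag{16}$$
Substitute $t=t_*/\omega$, so that $f(t^2-t_*^2)=ap_\eta(\omega)$. Since $\Psi=(a-f)^2+2\beta f/\mu$, the last integral equals
$$a^2t_*I_2(\eta)+2\beta aI_1(\eta)/t_*=a^2t_*I_2(\eta)+2\beta G_\tau(t_*).$$
By (14) and (16), $\int(a-\phi)_+^2dt\ge a^2t_*I_2(\eta)=a^2I_2(\eta)\tau/\vartheta_a(\eta)$. This completes the proof. ∎

The following lemma connects this inequality with the delay margin.

**Lemma 6.** *Let a scalar $S\in RH_\infty$ satisfy $S(\infty)=1$ and (7). Put $\phi(t)=\frac12-\operatorname{Re}S(j/t)$, and let $t_0\in(0,\infty]$ satisfy $\phi(t_0)>0$. There is a function $\rho$ of the form (13), with $t_N<t_0$, such that $\phi\rho>0$ almost everywhere on $(0,t_0)$ and*
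$$\int_0^\infty\phi\rho\,dt\le\sum_i\gamma_iG_\tau(t_i).$$

*Proof.* The function $\phi$ is rational and $\phi(0+)=-1/2$, so it changes sign an odd number of times on $(0,t_0)$. Label these points $t_1<z_1<\dots<t_N$. By (7), $t_1>\tau/(2\pi)$. The function $\rho$ is negative near $0$ and has the same sign changes. Finally, (1) and (7) give
$$\int_0^\infty\frac{\phi(t)}{t^2-t_i^2}\,dt=\frac\pi{2t_i}\operatorname{Im}S(j/t_i)\le G_\tau(t_i).$$
Multiply by $\gamma_i$ and sum. ∎

### C. Optimal performance

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $m=1$.*

1. *If $\sigma<1/2$, then*
$$\lim_{\tau\to0}\frac{\Gamma^*(\tau)}\tau=\kappa\,c\big(\tfrac12-\sigma\big).$$
*If $0\le\sigma<1/2$, the bound $\Gamma^*(\tau)\ge\kappa\,c(\frac12-\sigma)\,\tau$ holds for every $\tau>0$.*

2. *If $\sigma=1/2$, then $\alpha:=-KMB$ is positive and*
$$\lim_{\tau\to0}\frac{\Gamma^*(\tau)}{\tau^5}=\frac{\kappa\alpha^2}{10\pi^6}.$$

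The proof is given in the Appendix. Together with Theorem 2, this solves **P1** and **P2** for a single input.

### D. Discussion

The same argument gives a limit for ordinary feedback loops.

**Corollary 1.** *Let a scalar unity feedback loop with a strictly proper, real rational loop gain be stable for all delays in $[0,\tau)$. Its error $e$ for a unit step, without delay, satisfies $\|e\|_{L_2}^2\ge c(\frac12)\,\tau$. The constant is the best possible.*

*Proof.* The sensitivity $S$ satisfies (7) by the proof of Lemma 2. We may assume $S(0)=0$, since otherwise the norm is infinite. By (2), $\|e\|_{L_2}^2=\frac2\pi\int_0^\infty(\frac12-\phi)^2dt$. Apply Lemma 6 with $t_0=\infty$, and then Lemma 5. For sharpness, take $S=X_N$ from part B of the Appendix, with $\sigma=0$. Its margin tends to $\vartheta_{1/2}(\eta)$ and its squared error tends to $I_2(\eta)/(2\pi)$, by (18). ∎

Numerical evaluation of (11) gives $c(1/2)\approx0.0989$, near $\eta=0.885$. For comparison, the loop gain $k/s$ has the ratio $1/\pi\approx0.318$.

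**Remark 2.** If $m=1$ and $A$ is Hurwitz, the return difference equality [14] gives $\sigma=(1+B^TA^{-T}QA^{-1}B/R)^{-1/2}$. For an input offset, $\sigma^2$ is thus the ratio of the optimal steady-state cost to the uncontrolled one, when the latter is nonzero. A vanishing gap is compatible with a fixed delay margin exactly when optimization saves less than three quarters of that cost.

**Remark 3.** Assumption 2 cannot be dropped from the lower bounds. If $m=1$ and $B\notin\operatorname{range}(C)$, choose a row $\ell$ with $\ell B=1$ and $\ell C=0$. Then $H=h_kF(I-B\ell)$ has gap $O(1/k)$ and $S=\Sigma$, so it retains the LQR delay margin.

## VI. Case Study

### A. Scalar systems

**Example 1.** Let $\dot x=-x+u+d$, $Q=q>0$ and $R=1$. Then $K=\sqrt{1+q}-1$, $\sigma=(1+q)^{-1/2}$ and $\kappa=1/2$. As $\tau\to0$, Theorems 2 and 3 give:

| State weight | Least gap $\Gamma^*(\tau)$ |
|---|---|
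| $q<3$ | $0$ for small $\tau$ |
| $q=3$ | $(1+o(1))\,\tau^5/(5\pi^6)$ |
| $q>3$ | $(1+o(1))\,c(\frac12-\sigma)\,\tau/2$ |

For $q=1$, controller (8) with $K^y=K^\lambda=1$ has $H_1=(K-1-s)/(s^2+2s+2)$. Thus $\operatorname{Re}S(jk)\to(1+\sqrt2)/5<1/2$, and Lemma 2 gives $\tau_{\rm m}<2\pi/k$ for large $k$.

For the same system, controller (9) has $S^{-1}=(1+Kh_1)(1+Kh_k)$. For $\operatorname{Re}s\ge0$ and $s\ne0$,
$$|S^{-1}-1|<(1+K)^2-1=1 .$$
Hence $\Delta=S[1+e^{-s\theta}(S^{-1}-1)]\ne0$ there, and $\Delta(0)=1$. Both controllers have a gap proportional to $1/k$, but (9) is stable for every delay and every $k$.

**Example 2.** Let $\dot x=u+d$ and $Q=R=1$, so that $\sigma=0$. Controller (8) with $K^\lambda=1$ has $\Gamma=1/(4k)$ and loop gain $((k+1)s+k)/s^2$. Thus $k\tau_{\rm m}\to\pi/2$. By Theorem 3, the largest possible reduction of its gap at equal margin tends to the factor $1/(\pi c(\frac12))\approx3.22$.

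### B. The four-bus power system

Consider the system of [1, Section VI], whose damping coefficients sum to $11$. Under a constant input $u$ and $d=0$, every steady-state frequency equals $\mathbf 1^Tu/11$. The angle differences $\delta$ solve
$$\begin{bmatrix}3.3&-1.5&0\\-1.5&5&-1\\0&-1&3\end{bmatrix}\delta=\big(u_i-D_i\mathbf 1^Tu/11\big)_{i=1}^3 .$$
Diagonal dominance gives $\|\delta\|_1\le2\|u\|_1/1.8$.

Take each entry of the gain $K=[K_\delta\ \ K_\omega]$ printed in [1] as correct to within $0.01$. Then $\|K_\delta\|_1\le0.30$ and $\|K_\omega\mathbf 1\|_1\le6.40$, so
$$\|KA^{-1}B\|_1\le\frac{0.60}{1.8}+\frac{6.40}{11}<0.92 .$$
By Remark 1, $\sigma>1/2$. Controller (9), which has four states where (8) has fourteen, therefore approaches overtaking optimality on this network at a fixed positive delay margin.

## VII. Conclusion

Under Assumptions 1 and 2, the value $\sigma=1/2$ separates two kinds of systems. Below it, LTI control can improve the design of [1] by at most a constant factor at an equal small delay margin. Above it, the gap can vanish while the margin stays positive. For a single input, the tradeoff is determined with exact asymptotic constants.

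With several inputs, the constants and the exact order at the threshold remain open. Our lower bounds do not cover nonlinear or time-varying controllers, for which delay margins can behave differently [18].

## Appendix

*Proof of Theorem 3.* Put $a=\frac12-\sigma$, and call $X$ *feasible* if it satisfies the conditions of Lemma 4.

The identity $PM+M^TP=-Q-K^TRK$ gives $\alpha\ge(KB)^2/2$. If $KB=B^TPB/R$ were zero, then $K=0$ and $\sigma=1$. Hence $\alpha>0$. Expansion at infinity gives
$$\Sigma(j\omega)=1+O(\omega^{-1}),\qquad\operatorname{Re}\Sigma(j\omega)=1-\alpha\omega^{-2}+O(\omega^{-4}).$$

### A. Lower bounds

For a feasible $X$, define $\phi$ as in Lemma 6, and put $\phi_*(t)=\frac12-\sigma\operatorname{Re}\Sigma(j/t)$. Kalman's inequality and (2) give
$$\|(X-\sigma)/s\|_2^2\ge\|(S-\sigma\Sigma)/s\|_2^2=\frac2\pi\int_0^\infty(\phi_*-\phi)^2dt=:\mathcal D.\tag{17}$$
If $0\le\sigma<1/2$, then $\phi_*\ge a$ and $\phi(\infty)=\frac12-\sigma^2>0$. Lemma 6 with $t_0=\infty$ and Lemma 5 give $\mathcal D\ge c(a)\tau$ for every $\tau$.

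For $\sigma<0$ and $\sigma=1/2$, we first discard the crossovers at low frequencies. Fix $\varepsilon\in(0,1)$, and choose $b>0$ such that, on $(0,3b]$,
$$\phi_*\ge(1-\varepsilon)a\quad\text{if }\sigma<0,\qquad\phi_*(t)\ge(1-\varepsilon)\alpha t^2/2\quad\text{if }\sigma=\tfrac12 .$$
Let $2\delta=\min_{[b,3b]}\phi_*>0$. As $\tau\to0$, it suffices to consider those $X$ with $\mathcal D\le\sqrt\tau$. All estimates below are uniform over them.

Let $t_0$ minimize $\int_b^t(\phi-\delta)$ over $t\in[b,3b]$. This integral vanishes at $b$ and is at least $\delta(t-b)-o(1)$ by the Cauchy–Schwarz inequality. Hence $t_0<2b$ for small $\tau$. Minimality then gives $\phi(t_0)\ge\delta$ and $\int_{t_0}^t\phi\ge0$ for $t\in[t_0,3b]$.

Take $\rho$ from Lemma 6. On $(t_0,\infty)$ it is positive, decreasing, and at most $1/(t^2-t_0^2)$. Integration by parts gives $\int_{t_0}^{3b}\phi\rho\ge0$. Also $\int_{3b}^\infty|\phi|\rho=O(1)$, since $\phi_*$ is bounded and $\phi-\phi_*$ is bounded in $L_2$.

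Let $\tilde\phi$ equal $\phi$ on $(0,t_0)$, zero on $[t_0,t_0+\tau^2)$, and $a$ afterwards. Then $\tilde\phi\rho\ge0$ and, for small $\tau$,
$$0<\int_0^\infty\tilde\phi\rho\,dt\le\sum_i\gamma_iG_\tau(t_i)+O\Big(\log\frac1\tau\Big)\le\sum_i\gamma_iG_{(1-\varepsilon)\tau}(t_i).$$
The last step uses
$$-\partial_\tau G_\tau(t)=\frac{\pi}{8t^2\sin^2(\tau/(2t))}\ge\frac\pi{2\tau^2},$$
which implies $G_{(1-\varepsilon)\tau}(t_i)-G_\tau(t_i)\ge\varepsilon\pi/(2\tau)$. Thus Lemma 5 applies to $\tilde\phi$ with $(1-\varepsilon)\tau$ in place of $\tau$.

If $\sigma<0$, Lemma 5 and (12) give
$$\mathcal D+\frac2\pi a^2\tau^2\ge\frac2\pi\int_0^\infty\big((1-\varepsilon)a-\tilde\phi\big)_+^2dt\ge(1-\varepsilon)^4c(a)\tau .$$

If $\sigma=1/2$, the set $Z=\{\rho<0\}$ lies in $(0,t_0)$ and has measure at least $(1-\varepsilon)\tau/\pi$. Since $\phi\le0$ on $Z$ and $\int_Zt^4dt\ge|Z|^5/5$,
$$\mathcal D\ge\frac2\pi\int_Z\phi_*^2\,dt\ge(1-\varepsilon)^7\frac{\alpha^2\tau^5}{10\pi^6}.$$
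Letting $\tau\to0$ and then $\varepsilon\to0$ proves the lower bounds, by (17) and Lemma 4.

### B. Upper bound for $\sigma<1/2$

Fix $\eta$ and put $\nu=\omega^2/(1+\omega^2)$. Write $ap_\eta(\omega)=(1-2\nu)q(\nu)$, where $q$ is nonnegative and Lipschitz on $[0,1]$, with $q(0)=a$ and $q(1)=0$. Define the modified Bernstein polynomials
$$q_N(\nu)=\frac{\nu^N}2+\sum_{i=0}^Nq(i/N)\binom Ni\nu^i(1-\nu)^{N-i}.$$
They are positive on $[0,1]$ and converge to $q$ on $[0,1)$. They also satisfy $|q_N-a|\le L\nu$ with $L$ independent of $N$, because the Bernstein operator is positive and fixes affine functions.

Let $X_N\in RH_\infty$ have real part $\frac12-(1-2\nu)q_N(\nu)$. Then $X_N(0)=\sigma$ and $X_N(\infty)=1$, and $\omega=1$ is the only positive frequency at which the real part is $1/2$. By (1), (2) and dominated convergence,
$$2\operatorname{Im}X_N(j)\to\frac{4aI_1(\eta)}\pi=\cot\frac{\vartheta_a(\eta)}2,\qquad\Big\|\frac{X_N-\sigma}s\Big\|_2^2\to\frac{2a^2I_2(\eta)}\pi.\tag{18}$$

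Fix $0<\vartheta<\vartheta_a(\eta)$, and take $N$ so large that $2\operatorname{Im}X_N(j)<\cot(\vartheta/2)$. We claim that $X(s)=X_N(s/k)$, with $k=\vartheta/\tau$, is feasible for small $\tau$.

Otherwise, (7) fails at frequencies $k\omega_k$ along a sequence $k\to\infty$. Since $S$ is uniformly bounded and $\cot(\omega\vartheta/2)\to\infty$ as $\omega\to0$, the numbers $\omega_k$ stay away from $0$. Hence $\Sigma(jk\omega_k)\to1$ and $\operatorname{Re}X_N(j\omega_k)\to1/2$, which forces $\omega_k\to1$. By the choice of $N$, (7) then holds at $k\omega_k$ for large $k$, a contradiction.

Therefore
$$\limsup_{\tau\to0}\frac{\Gamma^*(\tau)}\tau\le\frac\kappa\vartheta\,\|(X_N-\sigma)/s\|_2^2 .$$
Let $N\to\infty$, then $\vartheta\to\vartheta_a(\eta)$, and take the infimum over $\eta$.

### C. Upper bound for $\sigma=1/2$

Fix $\varepsilon>0$. There are $\delta>0$ and a polynomial $q$ such that $\psi(\omega)=\nu q(\nu)$ satisfies
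$$\psi(\omega)\ge\frac\alpha{2\omega^2}+\delta\quad(\omega\ge1),\qquad\int_0^\infty\frac{\psi^2}{\omega^2}\,d\omega\le\frac{\alpha^2}{20}+\varepsilon .$$
Indeed, take $\psi=\alpha/(2\omega^2)+2\delta$ on $[1,\infty)$ with $\delta$ small. Let it fall continuously to zero on a short interval to the left of $1$, and vanish below that interval. Then approximate $\psi/\nu$ uniformly by a polynomial in $\nu$.

Let $Y\in RH_\infty$ have real part $\psi$, so that $Y(0)=0$. Fix $0<\vartheta<\pi$, put $k=\vartheta/\tau$, and define
$$X(s)=\frac12+\frac{Y(s/k)}{k^2}+\Big(\frac12-\frac{Y(\infty)}{k^2}\Big)\frac s{s+k^6}.$$
Then $X(0)=1/2$ and $X(\infty)=1$.

On the imaginary axis, $\operatorname{Re}\frac s{s+k^6}\ge0$ and $s(\Sigma-1)$ is bounded. So, for large $k$, the last term of $X$ contributes at least $-O(k^{-6})$ to $\operatorname{Re}S$. Uniformly for $\omega\ge k$,
$$\operatorname{Re}S(j\omega)-\frac12\ge-\frac\alpha{2\omega^2}+\frac{\psi(\omega/k)}{k^2}-O(k^{-3})\ge\frac\delta{k^2}-O(k^{-3})>0 .$$
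Uniformly for $0<\omega\le k$, we have $\omega|\operatorname{Im}S(j\omega)|=O(1)$, whereas $\omega\cot(\omega\tau/2)\ge k\cot(\vartheta/2)\to\infty$. Thus $X$ is feasible for small $\tau$.

Finally, $\|(X-\frac12)/s\|_2\le k^{-5/2}\|Y/s\|_2+k^{-3}$. By (2) and Lemma 4,
$$\limsup_{\tau\to0}\frac{\Gamma^*(\tau)}{\tau^5}\le\frac{2\kappa}{\pi\vartheta^5}\Big(\frac{\alpha^2}{20}+\varepsilon\Big).$$
Letting $\vartheta\to\pi$ and $\varepsilon\to0$ completes the proof. ∎
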